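# Averaging Deep Equilibrium Layers: Monotone Layers Are the Largest Class a Federation Can Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep equilibrium learning trains one implicit layer across many clients by averaging its weights. An average of well-posed layers may have no equilibrium, so clients must keep their weights in a class that survives averaging. We determine the largest such class, measuring size by probability under Gaussian initialization. For every width $m$, every weight variance $\sigma^2/m$ and every nondecreasing activation with Lipschitz constant one, the unique optimum is the class of monotone layers. This follows from a sharp matrix inequality: among convex sets of invertible matrices, the set with positive definite symmetric part has the largest Gaussian measure. The resulting critical gain is $\sigma=1/\sqrt2$, whereas the $\ell_\infty$ constraint of FeDEQ permits only $\sigma\approx\sqrt{\pi/(2m)}$. For ReLU, softplus and tanh, two clients and a single round already impose the limit $1/\sqrt2$, even on nonconvex classes. A client working alone can reach at least $\sigma=3/4$.

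## 1 Introduction

In federated learning (FL), clients train on private data and a server averages their parameters [1]. Deep equilibrium models (DEQs) [2] suit this setting because one implicit layer replaces a deep stack, which keeps messages small. Le et al. [3] build on this in FeDEQ, where clients share an equilibrium layer $z=\phi(Bz+u)$ and keep personalized heads.

This design has a difficulty that explicit networks do not have: the averaged weights may not define a model. Take $\phi=\mathrm{ReLU}$ and two clients with

$$B_1=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0&0\\2&0\end{pmatrix}.$$

Both layers are feedforward. At $u=(1,1)$, their average requires $z_1=z_2+1$ and $z_2=z_1+1$, which is impossible.

FeDEQ evaluates the averaged layer as soon as it is broadcast. It is protected because its constraint $\|B\|_\infty<1$, adopted to obtain a contraction, is also convex. However, this constraint forces the entries of a dense $m\times m$ matrix down to order $1/m$, far below the usual scale $1/\sqrt m$. Other sufficient conditions are known, but they do not say how much room any condition could offer.

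This leads to our question: *What is the largest class of equilibrium layers that a server can average without losing well-posedness?* Our results are as follows.

- **An exact optimum.** The monotone layers of Winston and Kolter [4] form the unique largest class closed under averaging. This holds at every width and gain, and under any prescribed bound on the layer's sensitivity (Theorem 4.4).
- **A sharp matrix inequality.** We find the most probable convex sets of invertible matrices for an isotropic Gaussian with any mean (Theorem 4.2).
- **A limit for two clients.** For activations such as ReLU and $\sigma>1/\sqrt2$, any class that is safe for just one averaging step has probability $e^{-\Omega(m^2)}$ (Theorem 4.7).
- **A strict cost of averaging.** A random layer is well-posed with probability tending to one for all $\sigma\le3/4$ (Theorem 4.9). The limit $1/\sqrt2$ therefore comes from averaging.

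## 2 Related Work

**Federated equilibrium learning** was studied by Gkillas et al. [5] and, with personalization and consensus optimization, by Le et al. [3]. Both focus on communication and memory. Alif and Afrin [6] ask whether input–output monotonicity of explicit networks survives aggregation, which is a different property from the operator monotonicity used here. We know of no earlier work that optimizes the choice of a well-posed class for averaging.

**Well-posedness conditions** include norm and Perron–Frobenius bounds [7], monotonicity [4], monotonicity with a diagonal multiplier [8], and non-Euclidean contraction [9]. For ReLU, the exact condition is that $I-B$ is a P-matrix, meaning that all its principal minors are positive [10]. For Gaussian $B$, the best sufficient condition we know of is $\sigma<1/\sqrt2$, obtained from the symmetric part (see, e.g., [11]). Theorem 4.9 goes beyond it.

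**Convex sets of invertible matrices** are a classical subject [12]. Cones defined by a Lyapunov inequality are known to be maximal under inclusion [13]. That does not rank them against the many convex sets that they neither contain nor lie in. The closest extremal result concerns operator-norm balls, among which the spectral ball has the largest Lebesgue volume (see [14, Section 4.2] and its references). Theorem 4.2 compares all convex sets of invertible matrices. Its proof uses the barycentric section argument of Spingarn [15] and Milman and Pajor [16]. Our new step is to choose the section through the polar decomposition of the barycenter.

## 3 Problem Formulation

### 3.1 Federated Averaging of Equilibrium Layers

A layer of width $m$ maps an injected input $u\in\mathbb R^m$ to a solution of

$$z=\phi(Bz+u),\qquad B\in\mathbb R^{m\times m}. \tag{1}$$

**Assumption 3.1.** The activation $\phi$ acts coordinatewise, is nondecreasing, and has Lipschitz constant exactly $1$.

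Let $\Sigma\subset[0,1]$ be the closure of the set of values of $\phi'$ at points of differentiability. The assumption gives $1\in\Sigma$. It covers ReLU, leaky ReLU, softplus and tanh. For ReLU, softplus and tanh we also have $0\in\Sigma$.

Following [7], $B$ is *well-posed* if (1) has exactly one solution $z(u)$ for every $u$. For a margin $\mu\ge0$, let $\mathcal W_\mu$ be the set of well-posed $B$ satisfying

$$\mu\|z(u)-z(u')\|\le\|u-u'\|\quad\text{for all }u,u',$$

where vector norms are Euclidean. Thus $\mathcal W_0$ consists of all well-posed layers.

A *class* is a measurable set $K\subset\mathbb R^{m\times m}$ in which clients keep their weights. It is *closed under averaging* if, for some number of clients $n\ge2$,

$$B_1,\dots,B_n\in K\quad\Longrightarrow\quad\frac1n\sum_{i=1}^nB_i\in K.$$

Let $\gamma=\gamma_{m,\sigma}$ be the law of a matrix with independent $N(0,\sigma^2/m)$ entries. We call $\sigma>0$ the *gain*. The number $\gamma(K)$ is the fraction of random initializations that $K$ accepts unchanged. Our problem is

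$$\max_K\ \gamma(K)\quad\text{s.t.}\quad K\subset\mathcal W_\mu,\quad K\text{ is closed under averaging}. \tag{2}$$

Write $\operatorname{sym}B=(B+B^\top)/2$. The *monotone class* is

$$\mathcal M_\mu=\{B:\operatorname{sym}B\prec(1-\mu)I\}.$$

Singular values $s_j$ and eigenvalues $\lambda_j$ of symmetric matrices are listed in decreasing order.

### 3.2 Well-Posed Equilibrium Representations

Define $F_B(y)=y-B\phi(y)$. The substitutions $y=Bz+u$ and $z=\phi(y)$ match the solutions of (1) with those of $F_B(y)=u$. Hence $B$ is well-posed exactly when $F_B$ is bijective.

The first lemma is standard (cf. [4, 10]).

**Lemma 3.2 (Sufficient conditions).** *If $I-B$ is a P-matrix, then $B\in\mathcal W_0$. Moreover, $\mathcal M_\mu\subset\mathcal W_\mu$.*

*Proof.* For any $y,y'$ we have $F_B(y)-F_B(y')=(I-BD)(y-y')$ for some diagonal $D$ with entries in $[0,1]$. The determinant of $I-BD$ is affine in each entry of $D$. It is therefore a convex combination of principal minors of $I-B$, including the empty minor $1$, and so is positive.

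By compactness, $\|F_B(y)-F_B(y')\|\ge c\|y-y'\|$ for some $c>0$. Thus $F_B$ is injective with closed image. The image is open by invariance of domain, so $F_B$ is bijective.

If $B\in\mathcal M_\mu$, each principal submatrix of $I-B$ has positive definite symmetric part and hence positive determinant. Differences of solutions satisfy

$$\|\Delta z\|^2\le\langle\Delta z,B\Delta z+\Delta u\rangle\le(1-\mu)\|\Delta z\|^2+\|\Delta z\|\|\Delta u\|,$$

which gives the sensitivity bound. ∎

**Lemma 3.3 (Necessary conditions).**

*(a) If $\mathcal O\subset\mathcal W_\mu$ is open and convex, then $s_m(I-B)>\mu$ for all $B\in\mathcal O$.*

*(b) If $0\in\Sigma$ and $B\in\mathcal W_0$, then all principal minors of $I-B$ are nonnegative.*

*Proof.* Let $\mathcal O\subset\mathcal W_0$ be any convex set. For $B\in\mathcal O$ and $y\in\mathbb R^m$, the map $v\mapsto F_B(y+v)-F_B(y)$ vanishes only at $0$. By homotopy invariance, its Brouwer degree on a ball around $0$ does not depend on $B$, $y$ or the radius.

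When $\phi$ is differentiable at every $y_i$, this degree equals the sign of $\det(I-B\operatorname{diag}\phi'(y))$, provided the determinant is nonzero. Passing to limits, $\det(I-BD)$ cannot take both signs as $B$ ranges over $\mathcal O$ and $D$ over diagonal matrices with entries in $\Sigma$.

For (b), take $\mathcal O=\{B\}$ and $D$ with entries in $\{0,1\}$. These determinants are the principal minors, and $D=0$ gives $1$.

For (a), take $D=I$. Every neighborhood of a singular matrix contains determinants of both signs, as one sees by perturbing its zero singular values. So $I-B$ is invertible throughout $\mathcal O$, which settles $\mu=0$.

If $\mu>0$, differentiate $\mu\|\phi(y)-\phi(y')\|\le\|F_B(y)-F_B(y')\|$ at points $y=(t,\dots,t)$ with $\phi'(t)\to1$. This gives $s_m(I-B)\ge\mu$. The inequality is strict because $I-B$ can be scaled down slightly with $B$ remaining in $\mathcal O$. ∎

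## 4 The Optimal Class: Design and Analysis

We first prove the matrix inequality and use it to solve (2). We then weaken the requirement to one averaging step, and finally remove averaging altogether.

### 4.1 Convex Sets of Invertible Matrices

Throughout, $G$ is an $m\times m$ matrix of independent standard Gaussians. Its symmetric and skew-symmetric parts are independent.

**Lemma 4.1 (Section through the barycenter, after [15, 16]).** *Let $X=X_0+\tau G$ with $\tau>0$. Let $\mathcal C$ be a nonempty open convex set such that $\mathbb E[X\mid X\in\mathcal C]$ is symmetric. For skew-symmetric $R$, put*

$$f(R)=\Pr(\operatorname{sym}X+R\in\mathcal C).$$

*Then $f(0)\ge p:=\Pr(X\in\mathcal C)$. Equality forces $f=p$ almost everywhere.*

*Proof.* The function $f$ is log-concave, because marginals of log-concave functions are log-concave [17]. Let $\nu$ be the law of the skew-symmetric part of $X$, so that $\int f\,d\nu=p$. Conditionally on $X\in\mathcal C$, that part has law $f\,d\nu/p$ and mean zero.

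Applying Jensen's inequality first to $\log f$ and then to $t\log t$ gives

$$\log f(0)\ \ge\ \frac1p\int f\log f\,d\nu\ \ge\ \log p.$$

Since $t\log t$ is strictly convex, equality forces $f$ to be constant almost everywhere. ∎

**Theorem 4.2 (Largest convex set of invertible matrices).** *Let $A_0\in\mathbb R^{m\times m}$, $\tau>0$ and $\mu\ge0$, and write $|A_0|=(A_0^\top A_0)^{1/2}$. Let $\mathcal C$ be an open convex set on which $s_m>\mu$. Then*

$$\Pr(A_0+\tau G\in\mathcal C)\ \le\ \Pr\big(|A_0|+\tau\operatorname{sym}G\succ\mu I\big). \tag{3}$$

*Equality holds if and only if $\mathcal C=\{A:\operatorname{sym}(U^\top A)\succ\mu I\}$ for an orthogonal $U$ with $A_0=U|A_0|$.*

*Proof.* We may assume that $\mathcal C$ is nonempty. Let $p>0$ be the left side of (3).

**Rotating the barycenter.** The conditional mean of $A_0+\tau G$ given that it lies in $\mathcal C$ belongs to $\mathcal C$. Write its polar decomposition as $UP$, where $U$ is orthogonal and $P\succ\mu I$. Put

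$$\mathcal C'=U^\top\mathcal C,\qquad X=U^\top A_0+\tau G.$$

Since $U^\top G$ has the law of $G$, we have $\Pr(X\in\mathcal C')=p$ and $\mathbb E[X\mid X\in\mathcal C']=P$. Lemma 4.1 gives

$$p\le\Pr(\operatorname{sym}X\in\mathcal C'). \tag{4}$$

**Bounding the symmetric section.** The symmetric matrices in $\mathcal C'$ form a convex set containing $P$. None has $\mu$ as an eigenvalue. By continuity of the least eigenvalue, all of them are $\succ\mu I$.

Define $\Psi(\lambda)=\Pr(\operatorname{diag}\lambda+\tau\operatorname{sym}G\succ\mu I)$. The law of $\operatorname{sym}G$ is invariant under orthogonal conjugation, so

$$\Pr(\operatorname{sym}X\in\mathcal C')\le\Pr(\operatorname{sym}X\succ\mu I)=\Psi\big(\lambda(\operatorname{sym}(U^\top A_0))\big). \tag{5}$$

**Removing the rotation.** The Fan–Hoffman inequality [18] states that $\lambda_j(\operatorname{sym}A)\le s_j(A)$ for every square $A$ and every $j$. The function $\Psi$ is strictly increasing in each coordinate, because $\operatorname{sym}G$ has a positive density. Hence

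$$\Psi\big(\lambda(\operatorname{sym}(U^\top A_0))\big)\le\Psi\big(s(A_0)\big). \tag{6}$$

Together, (4)–(6) prove (3).

**Identifying equality.** Suppose that (4)–(6) are all equalities.

By (6), $\operatorname{sym}(U^\top A_0)$ is positive semidefinite and has the same Frobenius norm as $U^\top A_0$. The skew-symmetric part of $U^\top A_0$ therefore vanishes, and $U^\top A_0=|A_0|$.

Nested open convex sets of equal Gaussian measure coincide. So by (5), the symmetric section of $\mathcal C'$ is all of $\{S:S\succ\mu I\}$.

By (4), the function $f$ of Lemma 4.1 equals $p$ almost everywhere. Fix a symmetric $S\succ\mu I$ and a skew-symmetric $R$. Choose skew-symmetric $R_k$ with $f(R_k)=p$ and $R_k/k\to R$. Some bounded set contains $\operatorname{sym}X$ with probability greater than $1-p$. Hence there is a bounded sequence of symmetric $S_k$ with $S_k+R_k\in\mathcal C'$. By convexity,

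$$\mathcal C'\ni\Big(1-\frac1k\Big)S+\frac1k(S_k+R_k)\ \longrightarrow\ S+R.$$

Thus the closure of $\mathcal C'$ contains the open set $\mathcal D=\{A:\operatorname{sym}A\succ\mu I\}$. Since $\mathcal C'$ is open and convex, it contains $\mathcal D$. Both sets have probability $p$, so they are equal.

Conversely, $\|Ax\|\ge\langle x,Ax\rangle>\mu$ for $A\in\mathcal D$ and unit $x$. So $U\mathcal D$ is admissible, and it attains (3) whenever $A_0=U|A_0|$. ∎

**Remark 4.3.** Taking $A_0=0$ and $\mu=0$ determines the largest solid angle of a convex cone of invertible matrices. It is $\Pr(\operatorname{sym}G\succ0)$, which equals $(2-\sqrt2)/4$ for $m=2$ and $3^{-m^2/4+o(m^2)}$ for large $m$ [19]. The same value is optimal for convex cones of Hurwitz stable matrices, since these are invertible and every matrix with $\operatorname{sym}A\prec0$ is stable.

### 4.2 Optimality of Monotone Layers

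**Theorem 4.4 (Solution of Problem (2)).** *Let $m\ge1$, $\sigma>0$ and $\mu\ge0$. Under Assumption 3.1, every class $K\subset\mathcal W_\mu$ that is closed under averaging satisfies*

$$\gamma(K)\ \le\ \gamma(\mathcal M_\mu)=\Pr\Big(\lambda_1(\operatorname{sym}G)<\frac{(1-\mu)\sqrt m}{\sigma}\Big).$$

*The class $\mathcal M_\mu$ is feasible, and it is the only maximizer up to null sets.*

*Proof.* The class $\mathcal M_\mu$ is convex, so it is feasible by Lemma 3.2. Let $K$ be feasible with $\gamma(K)>0$.

**Reducing to a convex set.** Giving $n-1$ clients the same matrix shows that

$$\tfrac1nK+\big(1-\tfrac1n\big)K\subset K. \tag{7}$$

The closure $\overline K$ therefore contains an interior point of the segment between any two of its points. Being closed, it is convex. A sum of two sets of positive Lebesgue measure has nonempty interior (Steinhaus), so (7) also shows that $K$ contains an open ball $V$.

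Let $\mathcal O$ be the interior of $\overline K$, and let $B\in\mathcal O$. For small $t=n^{-k}$, the open set $(B-tV)/(1-t)$ lies in $\overline K$ and so contains some $B'\in K$. Then $B=tB''+(1-t)B'$ with $B''\in V$, and $k$ applications of (7) give $B\in K$.

Hence $\mathcal O\subset K\subset\overline K$. The boundary of a convex set is null, so $K$ and $\mathcal O$ differ by a null set.

**Applying the matrix inequality.** By Lemma 3.3(a), $s_m>\mu$ on $\mathcal C=\{I-B:B\in\mathcal O\}$. Apply Theorem 4.2 with $A_0=I$ and $\tau=\sigma/\sqrt m$. This gives the bound. Equality requires $U=I$, and hence $\mathcal O=\mathcal M_\mu$. ∎

**Remark 4.5 (Small client drift).** A consensus penalty keeps clients close, so one might require closure only for clients within distance $\varepsilon$ of each other. For closed connected classes, this gains nothing. The intersection of such a class with any closed ball of diameter $\varepsilon$ is convex, by the argument following (7). The Tietze–Nakajima theorem says that a closed, connected, locally convex subset of Euclidean space is convex. So Theorem 4.4 applies.

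**Remark 4.6 (Pretrained layers).** If the Gaussian is centered at $B_0$, the same proof bounds every feasible class by (3) with $A_0=I-B_0$. When $B_0$ is symmetric and $B_0\prec I$, the unique optimum is again $\mathcal M_\mu$.

### 4.3 A Single Round of Averaging

Clients could project back onto their class after each broadcast. It would then be enough for the average to be well-posed, even if it left $K$. Call $K$ *$n$-safe* if the average of any $n$ of its members lies in $\mathcal W_0$. Such classes need not be convex, but they obey the same limit on the gain.

We use two classical results.

- **Obrechkoff [20].** A degree-$m$ polynomial with nonnegative coefficients has at most $2\alpha m/\pi$ zeros in $\{x\ne0:|\arg x|\le\alpha\}$, for $0<\alpha<\pi/2$.
- **Kahan [21].** If $S$ is symmetric and $B$ is arbitrary, their eigenvalues can be paired so that the squared distances sum to at most $2\|B-S\|_F^2$.

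**Theorem 4.7 (Two clients already impose the threshold).** *Suppose Assumption 3.1 holds and $0\in\Sigma$. For every $\sigma>1/\sqrt2$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and $n\ge2$, every $n$-safe class satisfies $\gamma(K)\le e^{-cm^2}$.*

*Proof.* Let $S$ be the symmetric part of a sample from $\gamma$. Its spectral distribution tends to the semicircle law on $[-\sqrt2\sigma,\sqrt2\sigma]$. Put $\delta=(\sqrt2\sigma-1)/2$, and let $3\eta>0$ be the mass of that law above $1+\delta$. For $m\ge m_0$, with probability greater than $1/2$,

$$S\text{ has at least }2\eta m\text{ eigenvalues}\ \ge1+\delta. \tag{8}$$

Set $c=\eta^3\delta^2/(18\sigma^2)$, and suppose that $K$ is $n$-safe with $\gamma(K)>e^{-cm^2}$.

**Constructing the clients.** Let $R,R'$ be copies of the skew-symmetric part of a sample from $\gamma$, with $S,R,R'$ independent. Put

$$X_j=S+\cos(2\pi j/n)R+\sin(2\pi j/n)R',\qquad j=1,\dots,n.$$

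Each $X_j$ has law $\gamma$, and their average is $S$.

Let $d$ be the Frobenius distance to $K$. It is $1$-Lipschitz and vanishes on $K$, so Gaussian concentration gives

$$\gamma(K)\le\exp\big(-m(\mathbb Ed)^2/(2\sigma^2)\big).$$

Hence $\mathbb Ed\le\sigma\sqrt{2cm}$. By Markov's inequality, $\frac1n\sum_jd(X_j)<3\sigma\sqrt{cm}$ with probability greater than $1/2$.

Fix an outcome where this and (8) both hold. Then there are $B_1,\dots,B_n\in K$ whose average $\bar B$ satisfies

$$2\|\bar B-S\|_F^2<18\sigma^2cm=\eta^3\delta^2m. \tag{9}$$

**Counting eigenvalues.** Since $\bar B$ is well-posed, Lemma 3.3(b) shows that $\det(xI+I-\bar B)$ has nonnegative coefficients. Its zeros are the eigenvalues of $\bar B-I$. By Obrechkoff's theorem, at most $\eta m$ of them lie in the sector of half-angle $\alpha=\pi\eta/2$.

By (8), at least $2\eta m$ eigenvalues of $S-I$ lie in $[\delta,\infty)$. Each is at distance at least $\delta\sin\alpha\ge\delta\eta$ from the complement of the sector. Every pairing of the two spectra therefore has total squared distance at least $\eta m(\delta\eta)^2$. By Kahan's theorem, this contradicts (9). ∎

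**Remark 4.8 (Other initializations).** For $n=2$, the theorem also holds for i.i.d. centered entries of variance $\sigma^2/m$ bounded by $L/\sqrt m$, with $c$ and $m_0$ depending also on $L$. Take $X_2=X_1^\top$, and replace $K$ by a compact subset of the support that still has probability above $e^{-cm^2}$. McDiarmid's inequality bounds the expected Hamming distance to $K$ by $m^2\sqrt{c/2}$. Hence $\mathbb Ed\le2L(c/2)^{1/4}\sqrt m$, and the rest of the proof applies for small $c$.

### 4.4 A Single Client

We now show that typical layers remain well-posed beyond $\sigma=1/\sqrt2$.

We use Gordon's comparison theorem [22] in the following form. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for all indices, with equality when $i=l$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+c_{ij})$.

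**Theorem 4.9 (Well-posedness beyond the federated threshold).** *Under Assumption 3.1, if $\sigma\le3/4$, then $\gamma(\mathcal W_0)\to1$ as $m\to\infty$.*

*Proof.* We show that, with probability tending to one, no principal submatrix of $G/\sqrt m$ has a real eigenvalue $t\ge4/3$. On that event, the principal minors of $I-\sigma G/\sqrt m$ stay positive as $\sigma$ increases from $0$ to $3/4$, and Lemma 3.2 applies. Since $\|G\|_2/\sqrt m\to2$ in probability, it suffices to treat $t\in[4/3,3]$.

**Comparing with two Gaussian vectors.** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^2$. Define $g,h\in\mathbb R^m$ by $(g_i,h_i)=\xi_i/\sqrt m$, and set

$$Z_m=\min\big\|tx-(Gx)_J/\sqrt m\big\|,\qquad Z_m'=\min\big(\|tx-g_J\|-\langle h,x\rangle\big).$$

Both minima range over $t\in[4/3,3]$, nonempty $J\subset\{1,\dots,m\}$, and unit vectors $x$ supported in $J$. The subscript $J$ sets the other coordinates to zero. We need $\Pr(Z_m>0)\to1$.

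Write each norm as a maximum over unit vectors $v$ supported in $J$. Let $\zeta\sim N(0,1/m)$ be independent of $G$. The covariance of the process $\zeta-\langle v,Gx\rangle/\sqrt m$ exceeds that of $-\langle g,v\rangle-\langle h,x\rangle$ by

$$\tfrac1m(1-\langle v,v'\rangle)(1-\langle x,x'\rangle)\ge0,$$

with equality when $x=x'$. Gordon's theorem, applied on increasingly fine finite nets, gives

$$\Pr(Z_m+\zeta\ge m^{-1/4})\ge\Pr(Z_m'>m^{-1/4}).$$

It is therefore enough to prove that $\liminf Z_m'>0$ almost surely.

**Passing to a limit.** Almost surely, $\frac1m\sum_{i\le m}\xi_i\xi_i^\top\to I$, and

$$\frac1m\sum_{i\le m}(\xi_i^\top Q\xi_i)_+\to\mathbb E(\xi_1^\top Q\xi_1)_+$$

for every symmetric $2\times2$ matrix $Q$. The latter holds for rational $Q$ by the law of large numbers, and for all $Q$ by approximation.

Fix such an outcome, and suppose that $\liminf Z_m'\le0$. Take minimizers along a subsequence attaining this lower limit. Passing to a further subsequence, we may assume that $t$ converges, that $(\langle g,x\rangle,\langle h,x\rangle)$ converges to $q=(a,b)^\top$, and that the Gram matrix of $g_J,h_J$ converges to $\Gamma$. Then

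$$qq^\top\preceq\Gamma\preceq I,\qquad\sqrt{t^2-2ta+\Gamma_{11}}\le b, \tag{10}$$

where the first inequality is Cauchy–Schwarz. In particular $b\ge|t-a|$. So $a+b\ge4/3$, and $r^2:=a^2+b^2$ lies in $[8/9,1]$.

**Bounding the coordinates outside $J$.** Take $Q=e_1e_1^\top-2qq^\top/r^2$. Since $I-\Gamma$ is the limit of $\frac1m\sum_{i\notin J}\xi_i\xi_i^\top$ and $q^\top\Gamma q\ge r^4$,

$$1-\Gamma_{11}-2(1-r^2)\le\operatorname{tr}\big(Q(I-\Gamma)\big)\le\mathbb E(\xi_1^\top Q\xi_1)_+.$$

The eigenvalues of $Q$ are $(-1\pm\sqrt{1+y^2})/2$, where $y=\sqrt8\,b/r$. In polar coordinates,

$$\mathbb E(\xi_1^\top Q\xi_1)_+=\frac1\pi\int_0^{\arctan y}\big(\sqrt{1+y^2}\cos\vartheta-1\big)\,d\vartheta=\frac{y-\arctan y}{\pi}\le\frac{y^2}{4\pi}.$$

The last step follows by integrating $y^2/(1+y^2)\le y/2$. Hence $\Gamma_{11}\ge2r^2-1-2b^2/(\pi r^2)$, and (10) gives

$$T:=(t-a)^2+r^2-1-\frac{2b^2}{\pi r^2}\le0. \tag{11}$$

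**Reaching a contradiction.** Fix $a$. Then $T$ increases with $t$. It also increases with $r^2$ in the range $r^2\ge8/9$, where its derivative is $1-2a^2/(\pi r^4)>0$. So (11) remains true after lowering $t$ to $4/3$ and $b$ to $4/3-a>0$.

Now write $a=\frac23+\delta$ and $b=\frac23-\delta$, so that $r^2=\frac89+2\delta^2$. Using $\frac89-\frac2\pi>\frac14$ and $2b^2+4\delta^2\ge(b+\delta)^2=\frac49$, we obtain

$$
\begin{aligned}
r^2T&=b^2\Big(r^2-\frac2\pi\Big)-r^2(1-r^2)\\
&>\frac1{81}-\frac\delta3+\delta^2\Big(\frac14+\frac{14}9+2b^2+4\delta^2\Big)\\
&\ge\Big(\frac19-\frac{3\delta}2\Big)^2\ge0.
\end{aligned}
$$

This contradicts (11). ∎

For ReLU, softplus or tanh and $1/\sqrt2<\sigma\le3/4$, Theorems 4.7 and 4.9 apply together. Almost all wide layers are well-posed, yet a class that two clients can safely average contains only an $e^{-\Omega(m^2)}$ fraction of them.

## 5 Comparison of Constraints

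This section compares specific classes analytically. The *critical gain* of a class is the largest scale of $\sigma$ below which its probability tends to one.

**The optimum.** The matrix $\operatorname{sym}G$ belongs to the Gaussian orthogonal ensemble, so known results evaluate the optimum in (2). Put $t=(1-\mu)/\sigma$. The optimum tends to one for $t>\sqrt2$. For $t<\sqrt2$ it is $\exp(-m^2\Theta(t)+o(m^2))$, with the rate computed by Dean and Majumdar [19]:

$$\Theta(t)=\frac{36t^2-t^4-(15t+t^3)\sqrt{t^2+6}}{108}+\frac14\log\frac{18}{(t+\sqrt{t^2+6})^2}.$$

To project onto $\overline{\mathcal M_\mu}$, a client clips the eigenvalues of $\operatorname{sym}B$ at $1-\mu$ and keeps the skew-symmetric part. For $\mu>0$, the splitting methods of [4] then compute the equilibrium at a linear rate.

**Norm constraints.** Row sums concentrate, so $\|B\|_\infty=(1+o(1))\sigma\sqrt{2m/\pi}$ in probability. The constraint of FeDEQ therefore has critical gain $\sqrt{\pi/(2m)}$. At the width $512$ of the fully connected example in [3], this is about $0.055$, against $0.707$ for the optimum.

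No other induced norm closes the gap. Let $K$ be the open unit ball of such a norm, and let $K^\top$ be its transpose. For $B\in K\cap K^\top$, submultiplicativity shows that $B^\top B$ has spectral radius below one. The Gaussian correlation inequality [23] states that $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for origin-symmetric convex sets. Hence

$$\gamma(K)^2\le\gamma\{\|B\|_2<1\}.$$

The best critical gain among induced norms is thus $1/2$, attained by the spectral norm.

**Keeping the plain solver.** The optimal critical gain can be reached with undamped fixed-point iteration. Let

$$\omega(B)=\max\{|v^*Bv|:v\in\mathbb C^m,\ \|v\|=1\}$$

be the numerical radius. The class $\{\omega<1\}$ is convex and lies in $\mathcal M_0$. The convergence claim below is an instance of the classical discrete-time circle criterion.

**Proposition 5.1.** *If $\omega(B)<1$, then $z_{k+1}=\phi(Bz_k+u)$ converges linearly from every starting point. If $\sigma<1/\sqrt2$, then $\gamma\{\omega<1\}\to1$.*

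*Proof.* Choose $\kappa$ with $\omega(B)<\kappa<1$, and put $d_k=(z_k-z(u))/\kappa^k$. Assumption 3.1 gives $\kappa\|d_{k+1}\|^2\le\langle d_{k+1},Bd_k\rangle$. With $v(\vartheta)=\sum_{k=0}^Nd_ke^{ik\vartheta}$, Parseval's identity yields

$$\kappa\sum_{k=1}^N\|d_k\|^2\le\frac1{2\pi}\int_0^{2\pi}e^{i\vartheta}v^*Bv\,d\vartheta\le\omega(B)\sum_{k=0}^N\|d_k\|^2.$$

So $(d_k)$ is bounded, which is the first claim.

Next, $\omega(B)$ is the maximum over $\vartheta$ of the top eigenvalue of $(e^{i\vartheta}B+e^{-i\vartheta}B^\top)/2$. For fixed $\vartheta$, this is a Hermitian Wigner matrix whose top eigenvalue tends to $\sqrt2\sigma$ in probability. That eigenvalue is $\|B\|_2$-Lipschitz in $\vartheta$, so a finite net gives $\omega(B)\to\sqrt2\sigma$. ∎

| Class | Closed under averaging | Plain iteration always converges | Critical gain |
|---|---|---|---|
| $\ell_\infty$ ball (FeDEQ) | yes | yes | $\sqrt{\pi/(2m)}$ |
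| Spectral ball | yes | yes | $1/2$ |
| Numerical-radius ball | yes | yes | $1/\sqrt2$ |
| **Monotone class (exact optimum)** | yes | no | $1/\sqrt2$ |
| All well-posed layers | no | no | at least $3/4$ |

## 6 Conclusion

Monotonicity was introduced as a convenient sufficient condition for well-posedness. We have shown that, when a server averages the weights, it is the unique least restrictive condition in Gaussian measure, at every width and gain. For the usual activations, its threshold $1/\sqrt2$ cannot be exceeded even for one round with two clients, although a single client can exceed it.

These results concern worst-case guarantees for direct averaging of dense weight matrices. They make no claim about accuracy, and they do not cover sparse kernels or servers that repair or reparametrize the average. Two questions remain open: whether monotone layers are also exactly optimal among $2$-safe classes, and where the single-client threshold lies.
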